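\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,left=35mm,right=35mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\def\leq{\leqslant}
\def\geq{\geqslant}
\numberwithin{equation}{section}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title[A Short Proof of Convergence]{Derivative-Free Minimization in One Dimension: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of the convergence theorem for the derivative-free minimization algorithm of A.~A.~Gomes and D.~A.~Gomes. The original argument controls the least squares coefficients through negative moments of a Gram determinant. We replace these estimates with two difference quotients, taken at three well-separated sample points. The proof consists of two lemmas and an induction. It recovers the full theorem, gives a better bound on the probability of failure, and allows any sample size $n\geq 3$. It also treats rejection sampling directly, without supposing that the reused points form a Gaussian sample.
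\end{abstract}

\maketitle

\section{Introduction}

When the values of an objective function are expensive and its derivatives are unavailable, an optimizer must work from few evaluations, and it pays to use each of them more than once. Gomes and Gomes \cite{GG23} proposed an algorithm of this kind for functions of one variable. Their main theorem, \cite[Theorem 5.1]{GG23}, states that the algorithm converges exponentially, with high probability, when it starts near a non-degenerate minimum.

The contribution of this paper is a short, self-contained proof of that theorem, in the somewhat stronger form of Theorem \ref{main}. The only probabilistic tools are conditioning, the union bound, and Markov's inequality.

\subsection{Relaxation and gradient flows}

Let $\Gamma_{\mu,\sigma}$ be the Gaussian density with mean $\mu$ and standard deviation $\sigma>0$. To minimize $f:\Rr\to\Rr$, the algorithm approximates the gradient flow of
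\[
F(\mu,\sigma)=\int_\Rr f(x)\Gamma_{\mu,\sigma}(x)\,dx.
\]
At iteration $j\geq 0$, it fits a quadratic $q_j(x)=a_j+b_jx+c_jx^2$ to the values of $f$ at $n$ random points. With $q_j$ in place of $f$, the flow is linear. Following it for a time $T_j$ gives
\begin{equation}
\label{update}
\mu_{j+1}=e^{-2c_jT_j}\mu_j+\frac{b_j(e^{-2c_jT_j}-1)}{2c_j},
\qquad
\sigma_{j+1}=e^{-2c_jT_j}\sigma_j .
\end{equation}
Section \ref{algsec} specifies the sample, the fit, and the time step.

\subsection{Prior work}

The only earlier proof that we know is the one by Gomes and Gomes. Our references and comparisons are to the arXiv text \cite{GG23}; a journal version appeared as \cite{GG25}. That proof solves the normal equations by Cramer's rule, finds a formula for their determinant, and bounds its negative moments by a dyadic decomposition. H\"older's inequality and bounds for homogeneous functions then give $L^p$ estimates for the coefficients and the error estimators, which are converted into pointwise bounds on events of high probability. Altogether, it uses eleven lemmas and propositions in Section 5 and three lemmas in an appendix. The negative moments are the source of its hypothesis $n>6p+2$.

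We keep two ideas from that proof. The first is the final induction, in which $\mu_j/\sigma_j$ stays bounded because its increments are summable \cite[Propositions 5.11 and 5.12]{GG23}. The second is the use of separated triples of points, which appear inside the dyadic decomposition in \cite[Proposition 5.4]{GG23}. Here, one such triple bounds the coefficients directly, so the determinant and the $L^p$ estimates are not needed.

Bounding the error of a polynomial model by the geometry of its sample is standard in derivative-free optimization; see \cite{CSV08} for regression models. Convergence proofs for models that are accurate only with some probability were developed for trust-region methods in \cite{BSV14}. The reuse of evaluations by rejection sampling also appears, under the name importance mixing, in \cite{SWSS09}. Recently, Gissler \cite{Gis26} proved local linear convergence, with high probability, for a rank-based evolution strategy by coupling it with the Markov chain of a quadratic model. That theorem concerns a different algorithm, which draws new samples at every step. Our proof does not invoke results from any of these papers.

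\subsection{Proof outline}

We call a sample regular if none of its points is too far from $\mu_j$ and three of them are well separated. On such a sample, $q_j$ is close to the quadratic part of $f$ at three separated points, so their coefficients are close (Lemma \ref{fit}). A sample is rarely irregular, because a newly drawn point rarely lands near an earlier one and a distant point is rarely accepted (Lemma \ref{sample}). If all samples are regular, a deterministic induction gives convergence (Section \ref{proofsec}).

\section{Sampling and approximation}
\label{algsec}

Here, we recall one iteration of the algorithm. As in \cite[Theorem 5.1]{GG23}, there is no restart, adaptivity, or sparse sampling, so each iteration uses a sample $x_1,\dots,x_n$ of fixed size $n\geq 3$. We omit the stopping criteria, which only truncate the sequence of iterates. Throughout, we write
\[
z_k=\frac{x_k-\mu_j}{\sigma_j},\qquad k=1,\dots,n.
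\]

\subsection{Rejection sampling}

We prove convergence under either of the following two sampling rules.

\begin{enumerate}
\item[(R)] Each point drawn is stored, with the parameters of its Gaussian, in an initially empty list. At iteration $j$, a stored point $y$ drawn from $\Gamma_{\mu,\sigma}$ is rejected if $\sigma\leq\sigma_j$. Otherwise, it is accepted, by an independent trial, with probability
\begin{equation}
\label{accept}
p_0\,\frac{\Gamma_{\mu_j,\sigma_j}(y)}{M\,\Gamma_{\mu,\sigma}(y)},
\qquad\text{where}\quad
M=\sup_x\frac{\Gamma_{\mu_j,\sigma_j}(x)}{\Gamma_{\mu,\sigma}(x)}
\end{equation}
and $p_0\in[0,1]$ is fixed. If at least $n$ points are accepted, a random subset of $n$ of them is the sample. If not, new independent draws from $\Gamma_{\mu_j,\sigma_j}$ complete the sample.
\item[(G)] Conditionally on $(\mu_j,\sigma_j)$, the points $x_1,\dots,x_n$ are independent with density $\Gamma_{\mu_j,\sigma_j}$. The dependence between iterations is arbitrary.
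\end{enumerate}

Rule (R) is the procedure in \cite[Section 3.1]{GG23}, and (G) is the property of the sample used in the original proof. The usual justification of rejection sampling does not yield (G) from (R), because $(\mu_j,\sigma_j)$ is itself computed from the stored points. For this reason, we cover both.

\subsection{Least squares approximation}

The quadratic $q_j$ minimizes $\sum_k(f(x_k)-q(x_k))^2$ over all polynomials $q$ of degree at most two. It is unique, since the sample points are almost surely distinct. Set
\[
e_k=f(x_k)-q_j(x_k),\qquad B_{1,k}=\frac{z_k}{\sigma_j},\qquad B_{2,k}=\frac{z_k^2-1}{\sigma_j}.
\]
Given parameters $\gamma_1,\gamma_2>0$ and $m\geq0$, the error estimators of \cite[Section 4]{GG23} are
\begin{equation}
\label{eps}
\hat\epsilon_i=\hat R\,\hat Q_i+\hat\beta_i+\frac{m}{\sqrt n}\,\hat\sigma_{\beta_i},\qquad i=1,2,
\end{equation}
where $\hat Q_1=\sqrt{2\gamma_1^2+6\gamma_2^2}/\sigma_j$, $\hat Q_2=\sqrt{6\gamma_1^2+26\gamma_2^2}/\sigma_j$, and
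\[
\hat R^2=\frac1n\sum_{k=1}^n e_k^2,\qquad
\hat\beta_i=\Big|\frac1n\sum_{k=1}^n e_kB_{i,k}\Big|,\qquad
\hat\sigma_{\beta_i}^2=\frac1n\sum_{k=1}^n e_k^2B_{i,k}^2-\hat\beta_i^2 .
\]

\subsection{Time step choice}

Fix $\upsilon_1>0$ and $0<\upsilon_2<1$. Suppose that $c_j>0$, and let $x_j^*=-b_j/(2c_j)$ be the minimizer of $q_j$. In \cite[Section 4.3]{GG23}, $T_j$ is the least of four times, $T_\mu$, $T_\sigma$, $T_{\hat\epsilon_1}$, and $T_{\hat\epsilon_2}$. Each equals $-\log(1-w)/(2c_j)$ if $w<1$ and $+\infty$ otherwise, where $w$ is the corresponding entry in
\begin{equation}
\label{step}
s_j=\min\left\{\frac{\upsilon_1\sigma_j}{|\mu_j-x_j^*|},\ \upsilon_2,\ \frac{2c_j\gamma_1\sigma_j}{\hat\epsilon_1},\ \frac{2c_j\gamma_2\sigma_j}{\hat\epsilon_2}\right\}.
\end{equation}
A fraction with zero denominator is read as $+\infty$. Thus, $e^{-2c_jT_j}=1-s_j$, and \eqref{update} becomes
\begin{equation}
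\label{convex}
\mu_{j+1}=(1-s_j)\mu_j+s_jx_j^*,\qquad \sigma_{j+1}=(1-s_j)\sigma_j .
\end{equation}
The case $c_j\leq0$ does not occur on the event where we prove convergence. In that case, the update may be any measurable function of the history with $\sigma_{j+1}>0$.

\section{Convergence}
\label{convsec}

We now study the iterates near a non-degenerate minimum, normalized to lie at the origin and to have value zero.

\begin{hyp}
\label{cubic}
The function $f$ is Borel measurable, and there are $c,A>0$ such that $|f(x)-cx^2|\leq A|x|^3$ for all $x\in\Rr$.
\end{hyp}

\begin{teo}
\label{main}
Let $f$ satisfy Assumption \ref{cubic}, let $n\geq3$, and let the samples follow (R) or (G). Given $K>0$, set
\[
\Theta=\max\left\{1-\frac{\upsilon_1}{4K},\,1-\upsilon_2\right\}\in(0,1).
\]
There exist $\bar C>0$ and $\delta_0\in(0,1]$ with the following property. If $0<\sigma_0\leq\delta\leq\delta_0$ and $|\mu_0|/\sigma_0\leq K/2$, then, with probability larger than $1-\bar C\delta^{(n-2)/7}$,
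\[
\frac{|\mu_j|}{\sigma_j}\leq K\quad\text{and}\quad\sigma_j\leq\delta\Theta^j\qquad\text{for all } j\geq0.
\]
\end{teo}

Theorem 5.1 of \cite{GG23} has the same initial conditions, rate, and conclusion, with probability larger than $1-\bar C\delta^{2p/3}$ for $p\geq1$ and $n>6p+2$. Its hypotheses on $f$ include Assumption \ref{cubic}. Because $n>6p+2$ implies $(n-2)/7>6p/7>2p/3$, Theorem \ref{main} contains it.

The proof, in Section \ref{proofsec}, rests on one definition. For $0<h\leq1$, we say that the sample at iteration $j$ is \emph{$h$-regular} if
\begin{enumerate}
\item[(a)] three of the numbers $z_k$ are at mutual distance at least $h$, and
\item[(b)] $|z_k|\leq1/h$ for every $k$.
\end{enumerate}
Below, all constants depend only on $c$, $A$, $K$, $n$, and the parameters of the algorithm. The value of $C$ may change between occurrences.

\subsection{Least squares convergence estimates}

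Our first lemma is deterministic.

\begin{lem}
\label{fit}
Let $f$ satisfy Assumption \ref{cubic}. There is $C_1>0$ such that, whenever $|\mu_j|\leq K\sigma_j$ and the sample at iteration $j$ is $h$-regular,
\[
\max\left\{|c_j-c|,\ \frac{|b_j|}{\sigma_j},\ \frac{\hat\epsilon_1}{\sigma_j},\ \frac{\hat\epsilon_2}{\sigma_j}\right\}\leq C_1\frac{\sigma_j}{h^6}.
\]
\end{lem}

\begin{proof}
By (b), we have $|x_k|\leq(K+1)\sigma_j/h$, so $|f(x_k)-cx_k^2|\leq C\sigma_j^3/h^3$. Since $cx^2$ competes in the least squares problem, $\sum_ke_k^2\leq\sum_k(f(x_k)-cx_k^2)^2$. Hence, with $g(x)=q_j(x)-cx^2$,
\begin{equation}
\label{values}
|e_k|\leq C\frac{\sigma_j^3}{h^3},\qquad
|g(x_k)|\leq|e_k|+|f(x_k)-cx_k^2|\leq C\frac{\sigma_j^3}{h^3}.
\end{equation}

By (a), we can label the points so that $x_2-x_1\geq h\sigma_j$ and $x_3-x_2\geq h\sigma_j$. Then
\begin{equation}
\label{slopes}
\big|b_j+(c_j-c)(x_k+x_{k+1})\big|
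=\left|\frac{g(x_{k+1})-g(x_k)}{x_{k+1}-x_k}\right|
\leq C\frac{\sigma_j^2}{h^4},\qquad k=1,2.
\end{equation}
The two difference quotients differ by $(c_j-c)(x_3-x_1)$, so $|c_j-c|\leq C\sigma_j/h^5$. Using this bound and $|x_1+x_2|\leq C\sigma_j/h$ in \eqref{slopes}, we get $|b_j|\leq C\sigma_j^2/h^6$.

Finally, (b) gives $|B_{i,k}|\leq1/(h^2\sigma_j)$. Thus, by \eqref{values}, each of the three terms in \eqref{eps} is at most $C\sigma_j^2/h^5$.
\end{proof}

\subsection{Sampling estimates}

Next, we show that irregular samples are rare. To avoid computing the law of a reused point, we examine each point at the moment it is first drawn.

\begin{lem}
\label{sample}
Under (R) or (G), for all $j\geq0$ and $0<h\leq1$, the sample at iteration $j$ fails to be $h$-regular with probability at most $C(j+1)^{2n}h^{n-2}$.
\end{lem}

\begin{proof}
Under (G), the $z_k$ are independent standard Gaussians, just as they are under (R) at iteration $0$. Hence, it suffices to consider (R).

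We realize the sampling with independent standard Gaussians $\xi_1,\xi_2,\dots$. Iteration $t$ forms the $n$ candidates
\[
y_l=\mu_t+\sigma_t\xi_l,\qquad nt<l\leq n(t+1),
\]
takes in order as many as it needs, and discards the rest. For these $l$, put $\tau_l=\sigma_t$. The acceptance trials and the choices of subsets use auxiliary uniform variables, independent of each other and of the $\xi_l$. Let $\mathcal F_l$ be the $\sigma$-algebra generated by $\xi_1,\dots,\xi_l$ and all the auxiliary variables. Then $\mathcal F_{l-1}$ determines $\mu_t$, $\sigma_t$, and $y_1,\dots,y_{l-1}$, and is independent of $\xi_l$.

Set $N=n(j+1)$. By (R), the sample at iteration $j$ consists of the points $y_l$ for $n$ distinct indices $l\leq N$, each with $\tau_l\geq\sigma_j$.

\emph{Condition (a).} Call an index $l\leq N$ \emph{crowded} if $|y_l-y_{l'}|<h\tau_l$ for some $l'<l$. This event belongs to $\mathcal F_l$. Given $\mathcal F_{l-1}$, it confines $\xi_l$ to fewer than $N$ intervals of length $2h$. Because $\Gamma_{0,1}\leq1/2$, its conditional probability is at most $Nh$. By successive conditioning, any $n-2$ given indices are all crowded with probability at most $(Nh)^{n-2}$. There are at most $N^{n-2}$ such sets of indices. Thus, outside an event of probability at most $(N^2h)^{n-2}$, no more than $n-3$ indices are crowded, and so the sample has three indices that are not. If $l'<l$ are two of these, then $|y_l-y_{l'}|\geq h\tau_l\geq h\sigma_j$. This gives (a).

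\emph{Condition (b).} For each $l\leq N$, let $U_l$ be the uniform variable on $(0,1)$ reserved for testing $y_l$ at iteration $j$, whether or not it is used. Suppose that $y_l$ is in the sample, and let $z=(y_l-\mu_j)/\sigma_j$. If $y_l$ is reused, then $U_l$ is at most the probability in \eqref{accept}. Taking $x=\mu_j$ in the supremum shows that $M\geq\tau_l/\sigma_j$. Therefore,
\[
U_l\leq\frac{\tau_l}{M\sigma_j}\,e^{(\xi_l^2-z^2)/2}\leq e^{(\xi_l^2-z^2)/2};
\]
that is, $z^2\leq W_l$, where $W_l=\xi_l^2-2\log U_l$. If $y_l$ is new, then $z=\xi_l$, and again $z^2\leq W_l$. Now, $E[e^{W_l/4}]=E[e^{\xi_l^2/4}]\,E[U_l^{-1/2}]=2\sqrt2$. By Markov's inequality, (b) fails with probability at most
\[
\sum_{l=1}^NP(W_l>h^{-2})\leq2\sqrt2\,Ne^{-1/(4h^2)}\leq CNh^{n-2}.
\]
Adding the bounds for (a) and (b) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\label{proofsec}

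We apply the two lemmas with values of $h$ that decrease geometrically.

\begin{proof}[Proof of Theorem \ref{main}]
For $\delta\leq1$, let $h_j=(\delta\Theta^j)^{1/7}$. Let $\Xi$ be the event that, for every $j\geq 0$, the sample at iteration $j$ is $h_j$-regular. By Lemma \ref{sample},
\[
P(\Xi^c)\leq C\delta^{(n-2)/7}\sum_{j=0}^\infty(j+1)^{2n}\Theta^{j(n-2)/7}<\bar C\delta^{(n-2)/7}
\]
for a suitable $\bar C$. Since $\sum_jh_j=\delta^{1/7}/(1-\Theta^{1/7})$, we can choose $\delta_0$ so that, for $\delta\leq\delta_0$,
\begin{equation}
\label{small}
\frac{C_1}{c}\sum_{j=0}^\infty h_j\leq\min\left\{\frac12,\ \gamma_1,\ \gamma_2,\ \frac{(1-\upsilon_2)K}{2}\right\}.
\end{equation}
We claim that, on $\Xi$, for every $j$,
\begin{equation}
\label{induction}
\sigma_j\leq\delta\Theta^j,\qquad
\frac{|\mu_j|}{\sigma_j}\leq\frac K2+\frac{C_1}{c(1-\upsilon_2)}\sum_{t=0}^{j-1}h_t .
\end{equation}
By \eqref{small}, the last bound is at most $K$, so the claim proves the theorem.

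For $j=0$, \eqref{induction} is the hypothesis on the initial condition. Suppose that it holds for some $j$. Then $|\mu_j|\leq K\sigma_j$ and $\sigma_j\leq h_j^7$, so the four quantities in Lemma \ref{fit} are at most $C_1h_j$. Together with \eqref{small}, this gives
\[
c_j\geq\frac c2,\qquad
\frac{|x_j^*|}{\sigma_j}\leq\frac{C_1h_j}{c}\leq K,\qquad
\hat\epsilon_i\leq c\gamma_i\sigma_j\leq2c_j\gamma_i\sigma_j .
\]
Hence, the first entry in \eqref{step} is at least $\upsilon_1/(2K)$, and the last two are at least $1$. Consequently, $1-\Theta\leq s_j\leq\upsilon_2$. From \eqref{convex}, we obtain $\sigma_{j+1}\leq\Theta\sigma_j$ and
\[
\left|\frac{\mu_{j+1}}{\sigma_{j+1}}-\frac{\mu_j}{\sigma_j}\right|
=\frac{s_j}{1-s_j}\,\frac{|x_j^*|}{\sigma_j}
\leq\frac{C_1h_j}{c(1-\upsilon_2)}.
\]
Thus, \eqref{induction} holds for $j+1$.
\end{proof}

We close this section with three variants, none of which is needed for the theorem.

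\begin{remark}
On $\Xi$, every sample point satisfies $|x_k|\leq(K+1)\delta^{6/7}$, and Lemma \ref{sample} uses no bound on $f$. Accordingly, the inequality in Assumption \ref{cubic} is needed only near the origin. In particular, the theorem applies at any non-degenerate local minimum near which $f$ is $C^3$.
\end{remark}

\begin{remark}
\label{exponent}
The exponent $(n-2)/7$ can be raised to any number below $(n-2)/2$. To see this, fix $0<\alpha\leq1$ and replace $1/h$ with $h^{-\alpha}$ in (b). Lemma \ref{sample} still holds, with a constant depending on $\alpha$. The proof of Lemma \ref{fit} now gives
\[
|c_j-c|\leq C\sigma_jh^{-2-3\alpha},\qquad |b_j|\leq C\sigma_j^2h^{-2-4\alpha},\qquad \hat\epsilon_i\leq C\sigma_j^2h^{-5\alpha}.
\]
With $h_j=(\delta\Theta^j)^{1/(2+5\alpha)}$, the induction runs with $C_1h_j^\alpha$ in place of $C_1h_j$, and $P(\Xi^c)\leq C\delta^{(n-2)/(2+5\alpha)}$.
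\end{remark}

\begin{remark}
Like the proof in \cite{GG23}, ours concerns the update \eqref{update}. The implementation in \cite[Section 6.2]{GG23} adds two safeguards. One projects $\mu_{j+1}$ onto the domain of $f$. Near an interior minimum, it is inactive on $\Xi$ for small $\delta$, because $|\mu_{j+1}|\leq K\delta$. The other applies when $T_j$ exceeds a cap $T_{\max}$, and replaces $1-s_j$ in \eqref{convex} with $\vartheta e^{-2c_jT_{\max}}$, where $0<\vartheta<1$. If $T_{\max}\geq-\log(1-\upsilon_2)/c$, this never happens on $\Xi$. In general, the new factor lies in $[\vartheta(1-\upsilon_2),\vartheta]$. The same induction, with $\vartheta(1-\upsilon_2)$ in place of $1-\upsilon_2$ in \eqref{small} and \eqref{induction}, then gives the theorem with the rate $\max\{\Theta,\vartheta\}$.
\end{remark}

\section{Conclusions and future work}

The local convergence of the algorithm of Gomes and Gomes requires little of its samples. It is enough that they have no distant points and contain three separated ones, and rejection sampling preserves both properties with high probability. We have not determined the optimal exponent in Remark \ref{exponent}, nor treated sparse sampling, where one quadratic serves for several iterations. In higher dimensions, the separated triple would have to be replaced by a set that is well poised for quadratic interpolation, in the sense of \cite{CSV08}.

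\begin{thebibliography}{SWSS09}

\bibitem[BSV14]{BSV14}
A.~S. Bandeira, K.~Scheinberg, and L.~N. Vicente.
Convergence of trust-region methods based on probabilistic models.
\emph{SIAM J. Optim.}, 24(3):1238--1264, 2014. arXiv:1304.2808.

\bibitem[CSV08]{CSV08}
A.~R. Conn, K.~Scheinberg, and L.~N. Vicente.
Geometry of sample sets in derivative-free optimization: polynomial regression and underdetermined interpolation.
\emph{IMA J. Numer. Anal.}, 28(4):721--748, 2008.

\bibitem[GG23]{GG23}
A.~A. Gomes and D.~A. Gomes.
Derivative-free global minimization in one dimension: relaxation, Monte Carlo, and sampling.
arXiv:2308.09050, 2023.

\bibitem[GG25]{GG25}
A.~A. Gomes and D.~A. Gomes.
A derivative-free algorithm for minimization in one dimension: relaxation, Monte Carlo, and sampling.
\emph{Math. Oper. Res.}, 2025. doi:10.1287/moor.2023.0340.

\bibitem[Gis26]{Gis26}
A.~Gissler.
Linear convergence of evolution strategies to local minima by coupling with quadratic models.
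arXiv:2611.32263, 2026.

\bibitem[SWSS09]{SWSS09}
Y.~Sun, D.~Wierstra, T.~Schaul, and J.~Schmidhuber.
Efficient natural evolution strategies.
In \emph{Proceedings of the Genetic and Evolutionary Computation Conference (GECCO)}, 2009. arXiv:1209.5853.

\end{thebibliography}

\end{document}
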